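# On the Optimal Number of Auxiliary Problems in Dual Methods for Strongly Convex Optimization with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual dichotomy method for a $\mu$-strongly convex problem with one constraint minimizes the Lagrangian repeatedly, until the minimizer satisfies the constraint and complementarity within $\varepsilon$. Its worst-case number of auxiliary problems grows like $\ln(1/\mu)$. We show that this is not optimal. Assume that auxiliary problems are solved exactly and that their values are available. For $m$ constraints, with $m$, a sufficiently small $\varepsilon$ and the other constants fixed, the optimal worst-case expected number of auxiliary problems is
$$(m+1+o(1))\,\frac{\ln(1/\mu)}{\ln\ln(1/\mu)},\qquad \mu\to0 .$$
No smoothness or nondegeneracy is assumed. For $m\geq2$ the method attaining this bound is randomized. For one constraint a deterministic method attains it, and we also find the order of the complexity jointly in $\mu$ and $\varepsilon$.

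**Keywords:** Optimization with functional constraints · Dual method · Dichotomy method · Strongly convex objective function · Oracle complexity · Lower bound

## 1 Introduction

Consider the problem
$$\min\{f(x):\ x\in Q,\ g(x)\le0\},\tag{1}$$
where $f$ is $\mu$-strongly convex and $g=(g_1,\dots,g_m)$ is an $M_g$-Lipschitz map with convex components and $\|g\|\le D$ on $Q$. For $m=1$, Stonyakin, Alkousa, Titov and Piskunova [13] apply dichotomy to the multiplier $\lambda\in[0,\lambda_{\max}]$. Each step solves the auxiliary problem
$$x(\lambda)=\arg\min_{x\in Q}\{f(x)+\langle\lambda,g(x)\rangle\},\tag{2}$$
and their Algorithm 2 stops when $|g(x(\lambda))|\le\varepsilon$. Put
$$W=\ln\frac{M_g^2\lambda_{\max}}{\mu\varepsilon},\qquad S=\ln\frac D\varepsilon .\tag{3}$$
Their estimate of the number of auxiliary problems is $O(W)$. We ask what the smallest possible number is, and in particular how it depends on $\mu$.

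This stopping rule asks for more than a small duality gap. A small gap can be obtained by averaging several points $x(\lambda)$, at a cost independent of $\mu$. The rule asks for a single price to which the response is itself almost feasible, as in decentralized resource allocation [7]. For small $\mu$ such prices may fill only a very narrow window.

For several constraints, dichotomy is usually replaced by a cutting-plane method [5, 14, 15]. For fixed $m$ and $S\le W$ this again leads to $O(W)$ auxiliary problems. Fomin and Gasnikov [4] recently reduced the gradient cost of such schemes for the duality gap criterion. The classical logarithmic lower bound [11] concerns function accuracy, and it does not decide our question when $S\ll W$.

Several earlier ideas are used below. Algorithm 1 is Kelley's method [8] in dimension one, which is long established in Lagrangian relaxation [9]. Its analysis adapts the product argument of Radzik [12] for Newton's method in fractional programming, which gives a bound of the same shape. A $\log/\log\log$ ratio also occurs for the chord algorithm [2]. Charisopoulos and Davis [1] intersect tangent planes to obtain superlinear convergence, assuming a sharp minimum and a known optimal value. We assume neither, and our bounds are uniform over the class. To our knowledge, the lower bound and the upper bound for $m\ge2$ are new.

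Section 2 describes the model. Section 3 contains the algorithms and their estimates. Section 4 proves the lower bound and compares the methods with dichotomy.

Let $\mathcal N_m(W,S)$ be the optimal worst-case expected number of exactly solved auxiliary problems. Our results are as follows.

- For one constraint and $\ln4\le S\le W$, up to absolute constants,
$$\mathcal N_1(W,S)\asymp\frac{W}{\ln(2+W/S)} .$$
Moreover, $\mathcal N_1=(2+o(1))\,W/\ln(W/S)$ as $W/S\to\infty$. The method is deterministic and does not use $\mu$, $M_g$ or $D$.
- For fixed $m$ and fixed $S\geq\ln(4m^2)$,
$$\mathcal N_m(W,S)=(m+1+o(1))\,\frac{W}{\ln W},\qquad W\to\infty .$$
- The gain comes from the values $f(x(\lambda))$. For one constraint and $W/S\to\infty$, dichotomy is asymptotically optimal among methods that do not see them.

## 2 Problem Statement

All norms are Euclidean unless marked otherwise. The set $Q$ is convex and compact, and $f$ is Lipschitz-continuous on it. We assume that (1) has an optimal multiplier $\lambda^*$ with $\|\lambda^*\|\le\lambda_{\max}$. Such a bound follows from the Slater condition, as in [13, Lemma 1]. For $\lambda\ge0$ set
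$$\psi(\lambda)=g(x(\lambda)),\qquad \varphi(\lambda)=f(x(\lambda))+\langle\lambda,\psi(\lambda)\rangle .$$
We recall a standard fact; see [10] and, for $m=1$, [13, Theorems 1 and 2].

**Theorem 1.** *The function $\varphi$ is concave on $\mathbb R^m_+$. Its gradient is $\psi$, and $\psi$ is Lipschitz-continuous with constant $L=M_g^2/\mu$.*

The Lipschitz bound follows from $\mu\|x(\lambda)-x(\lambda')\|^2\le\langle\lambda'-\lambda,\psi(\lambda)-\psi(\lambda')\rangle$, which is the sum of two strong convexity inequalities.

Define $\operatorname{res}_i(\lambda)=\psi_i(\lambda)$ if $\lambda_i>0$, and $\operatorname{res}_i(\lambda)=\max\{\psi_i(\lambda),0\}$ if $\lambda_i=0$. Our stopping rule is
$$\|\operatorname{res}(\lambda)\|\le\varepsilon .\tag{4}$$
For $m=1$ and $\lambda>0$ it is the rule of [13, Algorithm 2]. It implies that $\|g(x(\lambda))_+\|\le\varepsilon$ and that $f(x(\lambda))$ exceeds the optimal value by at most $\varepsilon\|\lambda\|$.

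A *method* knows $Q$ and the constants. It chooses multipliers $\lambda\geq0$ adaptively, possibly at random. Each *call* returns $x(\lambda)$, $f(x(\lambda))$ and $g(x(\lambda))$, and the method has no other access to $f$ and $g$. We count calls until a queried multiplier satisfies (4).

The number $\mathcal N_m(W,S)$ is the infimum over methods of the supremum over problems of the expected count. By rescaling $x$, $f$ and $g$, it depends on the constants only through (3). When convenient we therefore take
$$M_g=D=\lambda_{\max}=1,\qquad\varepsilon=e^{-S},\qquad\mu=e^{S-W}.\tag{5}$$

## 3 Algorithms and Estimates of the Number of Auxiliary Problems

### 3.1 The Case of One Constraint

We replace the midpoint of the localization interval by the point where the two tangents to $\varphi$ meet.

**Algorithm 1**

**Require:** $\lambda_{\max}$, $\varepsilon$. The method stops as soon as a queried point satisfies (4).

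1. Query $\alpha:=0$ and $\beta:=\lambda_{\max}$.
2. **repeat**
3. &emsp; Query $\lambda:=\dfrac{f(x(\beta))-f(x(\alpha))}{\psi(\alpha)-\psi(\beta)}$.
4. &emsp; If $\psi(\lambda)>0$, set $\alpha:=\lambda$; otherwise set $\beta:=\lambda$.

**Ensure:** a multiplier satisfying (4).

**Theorem 2.** *Let $m=1$ and $S>0$. Algorithm 1 makes at most $n+3$ calls, where $n=0$ or*
$$n\ln(n/S)\le2W+S.\tag{6}$$

*Proof.* While the method runs, $\psi(\alpha)>\varepsilon$ and $\psi(\beta)<-\varepsilon$. Put
$$s=\psi(\alpha)-\psi(\beta),\qquad A=\int_\alpha^\beta(\psi(t)-\psi(\beta))\,dt,\qquad B=\int_\alpha^\beta(\psi(\alpha)-\psi(t))\,dt .$$
Then $A+B=s(\beta-\alpha)$, and the next query is $\lambda=\alpha+A/s=\beta-B/s$. Since $\psi$ is nonincreasing and $L$-Lipschitz, $A,B\geq s^2/(2L)$.

Suppose that $\psi(\lambda)>\varepsilon$, and write the new value of $s$ as $s'=(1-\xi)s$. Then
$$A'\le A-s'(\lambda-\alpha)=\xi A,\qquad B'\le s'(\beta-\lambda)=(1-\xi)B .$$
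The other case is symmetric, so always $A'B'\le\xi(1-\xi)AB$.

Consider $n\geq1$ iterations that do not stop the method. We have $2\varepsilon<s_n\le s_0\le2D$ and $\prod_t(1-\xi_t)=s_n/s_0$. Hence $\sum_t\xi_t\le\ln(s_0/s_n)\le S$. Also,
$$\frac{s_n^4}{4L^2}\le A_nB_n\le\frac{s_0^2\lambda_{\max}^2}{4}\cdot\frac{s_n}{s_0}\prod_t\xi_t .$$
By the inequality between the arithmetic and geometric means,
$$(S/n)^n\geq\prod_t\xi_t\geq\frac{s_n^3}{s_0L^2\lambda_{\max}^2}\geq e^{-2W-S}.$$
This is (6). The remaining calls are the first two and the last one. □

### 3.2 Nearly Stationary Points of a Convex Function

For several constraints we first prove a statement about arbitrary convex functions. In this subsection a call returns a value and a subgradient.

**Theorem 3.** *Fix $m\geq1$ and $\varepsilon\in(0,1)$. Let $h$ be convex and 1-Lipschitz on $\mathbb R^m$, with a minimizer in the unit ball. There is a randomized method that always returns a point within distance $\delta$ of some $z^\#$ with $\operatorname{dist}(0,\partial h(z^\#))\le\varepsilon$. Uniformly in $h$, its expected number of calls is at most*
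$$(m+1+o(1))\frac{\ln(1/\delta)}{\ln\ln(1/\delta)},\qquad\delta\to0 .$$

The method rests on two observations. Near a sharp minimum, a convex function is close to a cone on most scales, and $m+1$ tangent planes locate the vertex. If the minimum is not sharp, the tolerance $\varepsilon$ allows us to fix one coordinate and reduce the dimension.

We work with $H(z)=\frac12\big(h(z)+\frac\varepsilon2\|z\|\big)$, which is 1-Lipschitz. For an affine subspace $\Pi$ let $H_\Pi=\min_\Pi H$. Call a ball $B(z,R)$ in $\Pi$ *$\sigma$-localizing* if
$$H(y)\geq H_\Pi+\sigma R\qquad\text{for all }y\in\Pi\text{ with }\|y-z\|\geq R .$$
Such a ball contains all minimizers of $H$ on $\Pi$. In $\Pi=\mathbb R^m$, the ball $B(0,2)$ is $\sigma$-localizing for every $\sigma\le\varepsilon/8$.

We start with $\sigma=\sigma_0\le\min\{\varepsilon/8,1/16\}$, to be fixed later. The parameter $\sigma$ will always lie in $[8^{-m}\sigma_0,\sigma_0]$. Constants denoted by $C$ depend only on $m$ and $\sigma_0$.

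**Lemma 1 (slow step).** *Given a $\sigma$-localizing ball $B(z,R)$ in $\Pi$, at most $C$ calls produce one of the following:*

*(a) a $16\sigma$-localizing ball of radius $R/32$ in $\Pi$;*

*(b) points $y^\pm\in B(z,R)$ with $\|y^+-y^-\|\geq R/64$ and $H(y^\pm)\le H_\Pi+\frac34\sigma R$.*

*In case (b), let $c$ be the midpoint of $y^\pm$, and let $\Pi'$ be the hyperplane of $\Pi$ through $c$ orthogonal to $y^+-y^-$. Then $B(c,2R)$ is $\sigma/8$-localizing in $\Pi'$.*

*Proof.* Query a $\sigma R/8$-net of the ball and let $y^-$ be its best point. Then $H(y^-)\le H_\Pi+\sigma R/8$. If some net point $y^+$ satisfies $\|y^+-y^-\|\geq R/64$ and $H(y^+)\le H(y^-)+\frac58\sigma R$, we have (b).

Otherwise, take $y\in\Pi$ with $\|y-y^-\|\geq R/32$. If $y\in B(z,R)$, its nearest net point is at distance at least $R/64$ from $y^-$, so $H(y)\geq H_\Pi+\sigma R/2$. Outside $B(z,R)$ this inequality holds by assumption. Thus $B(y^-,R/32)$ satisfies (a).

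In case (b), $H_{\Pi'}\le H(c)\le H_\Pi+\frac34\sigma R$. A point of $\Pi'$ at distance at least $2R$ from $c$ is at distance at least $R$ from $z$. Its value is therefore at least $H_{\Pi'}+\sigma R/4$. □

We call the passage from $\Pi$ to $\Pi'$ a *cut*.

To describe the fast step, identify $\Pi$ with $\mathbb R^d$ and project all subgradients onto it. Fix a minimizer $z^*$ of $H$ on $\Pi$ and put
$$k_r(u)=\frac{H(z^*+ru)-H_\Pi}{r},\qquad \Phi(r)=\int_{\|u\|\le2}k_r(u)\,du .$$
By convexity $k_r(u)$ is nondecreasing in $r$, and $0\le k_r(u)\le\|u\|$. So $\Phi$ is nondecreasing and $0\le\Phi\le C$.

Let $r_*\in[0,\infty]$ be the infimum of those $r$ for which $k_r\geq8\sigma$ on the unit sphere. Then
$$H(y)\geq H_\Pi+8\sigma\|y-z^*\|\qquad\text{whenever }\|y-z^*\|\geq r_* .\tag{7}$$
If some ball of radius $R$ is $16\sigma$-localizing, then $r_*\le2R$. The method does not know $z^*$, $\Phi$ or $r_*$.

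A *fast step* from $z$ with radius $R$ makes $d+1$ calls. Put $r=R/\sigma$. For $i=0,\dots,d$, query
$$y_i=z+re_i+R\xi_i$$
and obtain a subgradient $p_i$. Here $\xi_i$ is a fresh uniform point of the unit ball, and $e_0$ is any unit vector. For $i\geq1$, choose a unit vector $e_i$ orthogonal to $p_1-p_0,\dots,p_{i-1}-p_0$ with $\langle p_0,e_i\rangle\le0$.

The step returns the point $z'$ at which the $d+1$ affine functions $H(y_i)+\langle p_i,\cdot-y_i\rangle$ take the same value. If there is no unique such point, it returns $z$.

**Lemma 2 (fast step).** *If $\|z-z^*\|\le R$ and $R\geq r_*$, then*
$$\mathbb E\|z'-z^*\|\le CR\,\big(\Phi(2r)-\Phi(r)\big).$$

*Proof.* Write $y_i=z^*+ru_i$, so that $\|u_i-e_i\|\le2\sigma$. By convexity and (7), $\langle p_i,u_i\rangle\geq k_r(u_i)\geq8\sigma\|u_i\|$. Hence
$$\langle p_i,e_i\rangle\geq8\sigma(1-2\sigma)-2\sigma\geq5\sigma .$$
For $i\geq1$, the vector $p_i-p_0$ is thus at distance at least $5\sigma$ from the span of the preceding differences. The matrix with rows $p_i-p_0$ has determinant at least $(5\sigma)^d$ in absolute value, and its rows have norm at most 2. So its inverse has norm at most $C$.

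At $z^*$, the $i$-th affine function lies below $H_\Pi$ by
$$\Delta_i=r\big(\langle p_i,u_i\rangle-k_r(u_i)\big)\geq0 .$$
Since $r\langle p_i,u_i\rangle\le H(z^*+2ru_i)-H(z^*+ru_i)$, we have $\Delta_i\le2r\big(k_{2r}(u_i)-k_r(u_i)\big)$.

Given the earlier queries, $u_i$ is uniform on a ball of radius $\sigma$ contained in $\{\|u\|\le2\}$. Therefore $\mathbb E\Delta_i\le CR(\Phi(2r)-\Phi(r))$. The claim follows from the equations $\langle p_i-p_0,z'-z^*\rangle=\Delta_i-\Delta_0$. □

**Algorithm 2**

**Require:** $\delta$, $\sigma_0$, integers $q,J\geq1$; put $\eta=32^{-q}$.

1. Set $\Pi:=\mathbb R^m$, $z:=0$, $R:=2$, $\sigma:=\sigma_0$.
2. **while** $R>\delta$ and $\dim\Pi>0$ **do**
3. &emsp; Starting from $z$, make $J$ successive fast steps with radii $R,\eta R,\dots,\eta^{J-1}R$. Let $z'$ be the result, and put $R':=\eta^JR$.
4. &emsp; Test whether $H(z'+R'u)\geq H(z')+2\sigma R'$ for all $u$ in a $\sigma$-net of the unit sphere of directions of $\Pi$.
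5. &emsp; If the test passes, set $(z,R):=(z',R')$.
6. &emsp; Otherwise make up to $qJ$ successive slow steps from $B(z,R)$, updating the ball each time. If case (b) occurs, set $(\Pi,z,R,\sigma):=(\Pi',c,2R,\sigma/8)$ and end this iteration.

**Ensure:** $z$.

The current ball is always $\sigma$-localizing. Indeed, a passed test gives $H\geq H(z')+\sigma R'$ on the sphere of radius $R'$ about $z'$. By convexity the same holds outside the sphere. Line 6 is covered by Lemma 1.

**Lemma 3.** *Let $z^\#$ minimize $H$ on the final subspace. Then $\|z-z^\#\|\le\delta$ and $\operatorname{dist}(0,\partial H(z^\#))\le C_m\sigma_0$, where $C_m$ depends only on $m$.*

*Proof.* The first claim follows from localization. Let the cuts be $\Pi_0\supset\dots\supset\Pi_s$, where $s\le m$. For cut $j$, let $R_j$ be the radius in Lemma 1, let $y_j^\pm$ be the two points, let $c_j$ be their midpoint, and let $u_j$ be the unit vector along $y_j^+-y_j^-$. The vectors $u_j$ are orthonormal, and $R_{j+1}\le2R_j$.

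A minimizer on $\Pi_j$ lies within $2R_j$ of $c_j$ and, if $j<s$, within $2R_{j+1}$ of $c_{j+1}$. Summing these distances gives $\|z^\#-c_j\|\le6\cdot2^mR_j$.

By optimality on $\Pi_s$, there is a subgradient $p=\sum_jt_ju_j\in\partial H(z^\#)$. Since $z^\#\in\Pi_{j-1}$,
$$\sigma_0R_j\geq H(y_j^\pm)-H(z^\#)\geq\pm\tfrac12t_j\|y_j^+-y_j^-\|+\langle p,c_j-z^\#\rangle .$$
The vector $c_j-z^\#$ is orthogonal to $u_1,\dots,u_j$. Hence
$$|t_j|\le128\Big(\sigma_0+6\cdot2^m\sum_{i>j}|t_i|\Big).$$
Backward induction on $j$ proves the second claim. □

*Proof of Theorem 3.* Choose $\sigma_0$ so that also $C_m\sigma_0\le\varepsilon/4$. Then Lemma 3 gives $\operatorname{dist}(0,\partial h(z^\#))\le\varepsilon$. It remains to count calls.

We first bound the number of failed tests while the subspace $\Pi$ is fixed. Call a fast step with radius $R\geq r_*$ *faulty* if it starts within $R$ of $z^*$ and ends farther than $\sigma\eta R$ from it. By Lemma 2 and Markov's inequality, the conditional probability that a step is faulty is at most $C\eta^{-1}(\Phi(2r)-\Phi(r))$.

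The radii of successive fast steps in $\Pi$ decrease by the factor $\eta$, so the intervals $[r,2r]$ are disjoint. Since $\Phi$ is monotone and bounded, the expected number of faulty steps is at most $C/\eta$.

Suppose that an iteration has $R'\geq r_*$ and no faulty step. Then $\|z'-z^*\|\le\sigma R'$, and (7) gives
$$H(z'+R'u)\geq H_\Pi+7\sigma R'\geq H(z')+6\sigma R' .$$
So the test passes.

At most one iteration in $\Pi$ has $r_*/2\le R'<r_*$. If $R'<r_*/2$ and the test fails, line 6 must make a cut, because otherwise it would produce a $16\sigma$-localizing ball of radius $R'$. Thus the expected number of failed tests in $\Pi$ is at most $C/\eta+2$. Over all subspaces it is at most $C/\eta$, with a larger $C$.

An iteration without a cut multiplies $R$ by $\eta^J$. There are at most $m$ iterations with a cut, and each multiplies $R$ by at most 2. An iteration costs at most $(m+1)J+C$ calls, and a failed test adds at most $CqJ$. With $\ell=\ln(1/\delta)$, the expected total is therefore at most
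$$\Big(m+1+\frac CJ\Big)\frac{\ell}{\ln(1/\eta)}+CJ+\frac{CqJ}{\eta}.$$
Take $q=\lfloor\log_{32}(\ell/\ln^3\ell)\rfloor$ and $J=\lceil\sqrt{\ln\ell}\,\rceil$. Then $\ln(1/\eta)=(1-o(1))\ln\ell$, and the last two terms are $O(\ell/\ln^{3/2}\ell)$. □

### 3.3 The Case of Several Constraints

**Theorem 4.** *For fixed $m$ and $S>0$, we have $\mathcal N_m(W,S)\le(m+1+o(1))\,W/\ln W$ as $W\to\infty$.*

*Proof.* Use the normalization (5). Since $|\psi_i|\le1$, the convex function
$$\tilde h(z)=\min_{\lambda\geq0}\{-\varphi(\lambda)+2\|\lambda-z\|_1\}$$
equals $-\varphi(z_+)+2\|z-z_+\|_1$. Its subgradients at $z$ are exactly the vectors $p$ with
$$p_i=-\psi_i(z_+)\ \text{ if }z_i>0,\qquad p_i\in[-2,-\psi_i(z_+)]\ \text{ if }z_i=0,\qquad p_i=-2\ \text{ if }z_i<0 .$$
Thus one auxiliary problem gives a value and a subgradient of $\tilde h$. This function is $2\sqrt m$-Lipschitz and is minimized at $\lambda^*$.

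Apply Theorem 3 to $\tilde h/(2\sqrt m)$, with tolerance $\varepsilon/(4\sqrt m)$ and
$$\delta=\frac{\varepsilon}{4\sqrt m\,L}=\frac{e^{-W}}{4\sqrt m}.$$
We obtain $z$ within $\delta$ of a point $z^\#$ at which $\tilde h$ has a subgradient of norm at most $\varepsilon/2$. By the description of the subgradients, $z^\#\geq0$ and $\|\operatorname{res}(z^\#)\|\le\varepsilon/2$.

Put $\lambda_i=z_i$ if $z_i>\delta$, and $\lambda_i=0$ otherwise. Then $\|\lambda-z^\#\|\le2\sqrt m\,\delta$, and $\lambda_i>0$ implies $z_i^\#>0$. Consequently
$$\|\operatorname{res}(\lambda)\|\le\|\operatorname{res}(z^\#)\|+\|\psi(\lambda)-\psi(z^\#)\|\le\varepsilon .$$
One more call, at $\lambda$, completes the method. □

## 4 Lower Bounds and Comparison with the Dichotomy Method

The next construction uses nested hidden pieces, in the tradition of [11], and local smoothing, as in [6]. Consecutive slopes differ very little, so that many levels fit between $D$ and $\varepsilon$. Each level hides $m+1$ independent numbers.

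**Theorem 5.** *Let $m\geq1$, $S\geq\ln(4m^2)$, $W\geq4S$ and $0<\gamma\le1/4$. Then*
$$\mathcal N_m(W,S)\geq(m+1)\big(1-7(m+1)^3\gamma\big)\,n,\qquad n=\left\lfloor\frac{W-2S-\ln(8m^2)}{\ln\big(2W/(\gamma S)\big)}\right\rfloor .$$

*Proof.* We use (5) and may assume $n\geq1$.

*Step 1: a random convex function.* Let $v_0,\dots,v_m$ be the unit vectors forming a regular simplex centered at the origin. Put $\nu(z)=\max_i\langle v_i,z\rangle$. Then
$$\|z\|/m\le\nu(z)\le\|z\|,\qquad\langle v_i,z\rangle\geq-m\nu(z).$$
Set
$$\eta=\frac S{2W}\le\frac18,\qquad s_k=(1+\eta)^{-k},\qquad\rho_k=\frac{(\gamma\eta)^{k-1}}{8m^2}.$$
Since $n\le W$ and $\varepsilon\le1/(4m^2)$, the definition of $n$ gives
$$s_n\geq\sqrt\varepsilon\geq2m\varepsilon,\qquad\mu/\varepsilon\le\rho_{n+1}.\tag{8}$$

For $1\le k\le n$ and $0\le i\le m$, let $\omega_{k,i}$ be independent and uniform on $[\rho_k,2\rho_k]$. Let $\bar\omega_k$ be their mean over $i$. Start from $z_0=(1,\dots,1)/(2\sqrt m)$ and $t_0=0$, and define $z_k$ and $t_k$ by
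$$\langle v_i,z_k-z_{k-1}\rangle=\bar\omega_k-\omega_{k,i}\quad(0\le i\le m),\qquad t_k=t_{k-1}+s_k\bar\omega_k .$$
The system is solvable because its right-hand sides sum to zero. Note that $\nu(z_k-z_{k-1})\le\min\{\rho_k,\bar\omega_k/2\}$.

Put $h_k(z)=t_k+s_k\nu(z-z_k)$ and $h=\max_{0\le k\le n}h_k$. For $k\geq1$, the function $h_k$ is the maximum of the affine pieces
$$a_{k,i}(z)=t_{k-1}+s_k\big(\langle v_i,z-z_{k-1}\rangle+\omega_{k,i}\big).$$
For $j<n$ we have
$$h_j(z_n)\le t_j+s_j\Big(\frac{\bar\omega_{j+1}}2+\sum_{l\geq j+2}\rho_l\Big)\le t_j+\tfrac34s_j\bar\omega_{j+1}\le t_{j+1}\le t_n .$$
Together with (8), this yields
$$h(z_n)=t_n,\qquad h(z)\geq t_n+2\varepsilon\|z-z_n\| .\tag{9}$$
Also $\|z_n-z_0\|\le2m\rho_1=1/(4m)$. Hence $z_n$ has positive coordinates and $\|z_n\|\le1$.

*Step 2: the constrained problem.* Let $h^*$ be the convex conjugate of $h$. Its domain is the fixed simplex $Q=\operatorname{conv}\{v_0,\dots,v_m\}$. Take
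$$f(x)=h^*(x)+\frac\mu2\|x\|^2,\qquad g(x)=-x .$$
By Fenchel duality,
$$-\varphi(\lambda)=\min_y\Big\{h(y)+\frac{\|\lambda-y\|^2}{2\mu}\Big\},\qquad x(\lambda)=\frac{\lambda-y(\lambda)}\mu,$$
where $y(\lambda)$ is the minimizer. The optimal multiplier is $z_n$, so the problem belongs to our class. We have $\|y(\lambda)-\lambda\|\le\mu$. Deleting pieces of $h$ that are inactive at $y(\lambda)$ does not change the answer to the call at $\lambda$.

For $1\le k\le n+1$ define
$$U_k=\{z:\nu(z-z_{k-1})\le3\rho_k/\eta\},\qquad U_k'=\{z:\nu(z-z_{k-1})\le2\rho_k/\eta\}.$$
For $k\le n$ we have $U_{k+1}\subset U_k'$, and $h_k<h_{k-1}$ outside $U_k'$. If $\lambda\notin U_k$, then $B(\lambda,\mu)$ misses $U'_k$. Hence *outside $U_k$ the answer depends only on the levels below $k$*.

Suppose that $\lambda$ satisfies (4). Concavity gives $\varphi(z_n)-\varphi(\lambda)\le\varepsilon\|\lambda-z_n\|$. On the other hand, $h-\mu/2\le-\varphi\le h$, so (9) gives $\varphi(z_n)-\varphi(\lambda)\geq2\varepsilon\|\lambda-z_n\|-\mu/2$. Thus $\|\lambda-z_n\|\le\mu/(2\varepsilon)$. By (8), *the method must query a point of $U_{n+1}$*.

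*Step 3: the cost of one level.* Let $\tau_k$ be the index of the first query in $U_k$. We may assume that these indices are almost surely finite. We also let the method continue arbitrarily after stopping or after an impossible answer. We claim that
$$\mathbb P(\tau_{k+1}\le\tau_k+m)\le7(m+1)^3\gamma,\qquad1\le k\le n.\tag{10}$$

Condition on the random seed of the method and on the levels below $k$. For each $i$, consider an auxiliary run in which $h$ is replaced by $\max_{j\le k}h_j$ with the piece $a_{k,i}$ deleted. This run agrees with the true run up to the choice of query $\tau_k$, and it does not depend on $\omega_{k,i}$.

Call run $i$ *bad* if one of its queries $\lambda$ with index in $\{\tau_k,\dots,\tau_k+m\}$ satisfies
$$\lambda\in U_{k+1}\qquad\text{or}\qquad|a_{k,i}(\lambda)-a_{k,i'}(\lambda)|\le2\mu\ \text{ for some }i'\neq i .$$
Fix the other variables of level $k$ and such a query $\lambda$.

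- The first event confines $\langle v_i,z_k\rangle$ to an interval of length $3(m+1)\gamma\rho_k$. This quantity is affine in $\omega_{k,i}$ with slope $-m/(m+1)$. So the event has probability at most $6(m+1)\gamma$.
- For each $i'$, the second event has probability at most $4\mu/(s_k\rho_k)\le\gamma$, by (8).

A union bound over queries and runs shows that some run is bad with probability at most $7(m+1)^3\gamma$.

Suppose that no run is bad. We show by induction on $t=0,\dots,m$ that at least $m+1-t$ auxiliary runs agree with the true run up to the choice of query $\tau_k+t$. This holds for $t=0$.

If it holds for some $t\le m$, then that query $\lambda$ belongs to a run that is not bad. So $\lambda\notin U_{k+1}$, and the levels above $k$ do not affect the answer. Two pieces active at $y(\lambda)$ differ by at most $2\mu$ at $\lambda$. Therefore at most one of the agreeing runs has its deleted piece active at $y(\lambda)$. All the others receive the true answer and choose the same next query.

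This completes the induction. It also shows that the queries $\tau_k,\dots,\tau_k+m$ lie outside $U_{k+1}$, which proves (10).

Summing $\mathbb E(\tau_{k+1}-\tau_k)$ over $k$ gives the stated bound on average over $\omega$. Hence it holds for some fixed problem. □

**Corollary 1.** *(a) For $\ln4\le S\le W$, up to absolute constants,*
$$\mathcal N_1(W,S)\asymp\frac W{\ln(2+W/S)},$$
*and $\mathcal N_1(W,S)=(2+o(1))\,W/\ln(W/S)$ as $W/S\to\infty$. Algorithm 1 attains both estimates.*

*(b) For fixed $m\geq1$ and fixed $S\geq\ln(4m^2)$,*
$$\mathcal N_m(W,S)=(m+1+o(1))\frac W{\ln W},\qquad W\to\infty .$$

*Proof.* The upper bounds follow from (6) and Theorem 4. For the asymptotic lower bounds, let $W/S\to\infty$ in Theorem 5 and then let $\gamma\to0$.

For the order in (a), take $\gamma=1/112$. If $W\geq4S$, then $W-2S-\ln8\geq W/8$, and Theorem 5 together with $\mathcal N_1\geq1$ gives the claim. If $4\ln4\le W<4S$, decrease $D$ until $S=W/4$, which only shrinks the class. For $W<4\ln 4$ it suffices that $\mathcal N_1\geq1$. □

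The last statement identifies the information that dichotomy fails to use.

**Proposition 1.** *Let $m=1$ and $\ln4\le S\le W$. A method that sees only $x(\lambda)$ and $g(x(\lambda))$ needs at least $(W-S)/\ln2-O(1)$ calls in expectation on some problem.*

*Proof.* Under (5), take $Q=[-1,1]$, $f(x)=\frac\mu2x^2+cx$ and $g(x)=-x$. We may assume $K=\lfloor1/(2\mu)\rfloor\geq1$. Let $c$ be uniform among the centers of $K$ disjoint intervals $(c-\mu,c+\mu)\subset(0,1)$.

Outside the chosen interval $x(\lambda)=\pm1$, and (4) fails. So for a fixed seed, the first $t$ queries succeed for fewer than $2^t$ values of $c$. Summing the tail probabilities gives an expected count of at least $\log_2K-2$. □

Dichotomy makes at most $W/\ln2+O(1)$ calls. As $W/S\to\infty$, it is therefore asymptotically optimal without objective values. With them, Algorithm 1 is better in the worst case by a factor of order $\ln(W/S)$.

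*Remark 1.* All estimates count exactly solved auxiliary problems, not the gradient steps spent on them. The nets in Algorithm 2 make its lower-order terms very large, so it establishes the asymptotic complexity and is not proposed for computation. We do not determine the sharp constant for bounded $W/S$, or the deterministic complexity for $m\geq2$.

## References

1. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. Math. Oper. Res. **49** (2024)
2. Daskalakis, C., Diakonikolas, I., Yannakakis, M.: How good is the chord algorithm? SIAM J. Comput. **45**(3) (2016)
3. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**(4) (1966)
4. Fomin, I., Gasnikov, A.V.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)
5. Gladin, E.L., Kuruzov, I.A., Pasechnyuk, D.A., Stonyakin, F.S., Alkousa, M.S., Gasnikov, A.V.: Solving strongly convex-concave composite saddle point problems with a small dimension of one of the variables. arXiv:2010.02280 (in Russian)
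6. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**(1), 1–14 (2015)
7. Ivanova, A., Gasnikov, A., Nurminski, E., Vorontsova, E.: Walrasian equilibrium and centralized distributed optimization from the point of view of modern convex optimization methods on the example of resource allocation problem. arXiv:1806.09071 (in Russian)
8. Kelley, J.E.: The cutting-plane method for solving convex programs. J. SIAM **8**(4), 703–712 (1960)
9. Mehlhorn, K., Ziegelmann, M.: Resource constrained shortest paths. In: ESA 2000. LNCS, vol. 1879. Springer (2000)
10. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**(1), 127–152 (2005)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proc. 33rd IEEE FOCS (1992)
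13. Stonyakin, F.S., Alkousa, M.S., Titov, A.A., Piskunova, V.V.: On some methods for strongly convex optimization problems with one functional constraint. In: MOTOR 2019. LNCS, vol. 11548, pp. 82–96. Springer (2019)
14. Usmanova, I., Kamgarpour, M., Krause, A., Levy, K.Y.: Fast projection onto convex smooth constraints. arXiv:2109.09835 (2021)
15. Xu, Y.: First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282 (2020)
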